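\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor,framed,hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rel}[1]{\mathbb{#1}}
\newcommand{\A}{\rel A}
\newcommand{\B}{\rel B}
\newcommand{\X}{\rel X}
\newcommand{\Y}{\rel Y}
\newcommand{\GG}{\rel G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\qto}{\to_{\mathrm q}}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\qPol}{qPol}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\qCSP}{CSP_q}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\real}{Re}

\title{Short Proofs for Quantum Polymorphisms:\\
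Commutativity Gadgets, Odd Cycles, and the Siggers Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ciardo, Joubert, and Mottet proved that a finite relational structure has a commutativity gadget exactly when its quantum polymorphisms are non-contextual. They showed that odd cycles and the Siggers digraph have this property, and hence have undecidable quantum CSPs. We give short proofs of these results in their original setting of perfect, finite-dimensional, oracular strategies. The main simplification concerns non-contextuality, for which we need no theory of bifurcations. For odd cycles, we encode each measurement as a unitary and compute its Fourier expansion. For the Siggers digraph, one product of two projectors suffices. We also streamline the proofs of the gadget characterisation and of the reduction theorem. The only source of undecidability we use is Slofstra's theorem on linear systems.
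\end{abstract}

\section{Introduction}

In a \emph{quantum constraint satisfaction problem}, each variable receives a projective measurement instead of a value. The measurements within a constraint must be jointly performable, and their joint outcome must always satisfy it. Such assignments describe the perfect strategies of two entangled players who try to convince a verifier that the constraints have a solution~\cite{CM14,ABSZ}. Their existence is undecidable in general~\cite{Slo}, and one would like to know for which constraint languages it remains so.

Classical reductions do not answer this question, because measurements that share no constraint need not commute. Ji~\cite{Ji} repaired several reductions using \emph{commutativity gadgets}, which force two measurements to commute and restrict them in no other way. Culf and Mastel~\cite{CM25} built such gadgets for large classes of languages. Culf, van Dobben de Bruyn, Vernooij, and Zeman~\cite{CDVZ} found an obstruction to their existence and left the case of odd cycles open.

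Ciardo, Joubert, and Mottet~\cite{CJM} then introduced \emph{quantum polymorphisms}. They proved that a commutativity gadget exists precisely when, in every quantum polymorphism, all measurements commute. They also verified this condition for odd cycles and for the Siggers digraph. The verification is the hard part: it occupies Sections~7--9 of~\cite{CJM}, about seventeen pages, and rests on non-orthogonality patterns called \emph{bifurcations}.

The characterisation has since been extended to other quantum models in~\cite{CDZ}, and quantum colouring has been studied further in~\cite{Culf,KN}. The work closest to ours is the spectral criterion of Ciardo, Hebbeker, Joubert, Krei\ss, and Mottet~\cite{CHJKM}, which covers Kneser graphs and several related families. As its authors point out, it does not apply to odd cycles of length at least five. To our knowledge, the arguments of~\cite{CJM} have remained the only ones for those cycles and for the Siggers digraph.

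Our main contribution is to replace these arguments by two direct computations, which together take about two pages. We also prove the characterisation itself, along with the Galois connection and the reduction theorem of~\cite{CJM}. In this general part the constructions are the known ones, and the saving lies in their verification. No result of~\cite{CJM} is assumed.

\section{Overview of results and techniques}

All structures are finite, and quantum homomorphisms are finite-dimensional and oracular. Definitions are given in Sections~\ref{sec:prelim}--\ref{sec:relational}. Numbered references to~\cite{CJM} follow its version of April 2026.

\subsection{Commutativity gadgets and reductions}

The characterisation reads as follows.

\begin{shaded}
\begin{theorem}[{\cite[Theorem~6]{CJM}}]\label{thm:gadget}
For a structure $\A$, the following are equivalent:
\begin{enumerate}
\item $\A$ has a commutativity gadget.
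\item For every $n\geq |A|^2$, the power $\A^n$ with two suitable distinguished elements is a commutativity gadget for $\A$.
\item Every quantum polymorphism of $\A$ is non-contextual.
\end{enumerate}
\end{theorem}
\end{shaded}

We obtain it as the case $R=A^2$ of the Galois connection, Proposition~\ref{prop:galois}. The link with complexity is given by the next theorem. There, $\Proj$ is the minion of projections, which is isomorphic to $\Pol(\mathrm{3SAT})$.

\begin{shaded}
\begin{theorem}[{\cite[Theorem~3 and Corollary~56]{CJM}}]\label{thm:reduction}
Let $\A$ be a structure.
\begin{enumerate}
\item[(a)] If $\B$ has non-empty relations and there is a minion homomorphism $\qPol(\A)\to\qPol(\B)$, then $\qCSP(\B)$ reduces to $\qCSP(\A)$ in logspace.
\item[(b)] If every quantum polymorphism of $\A$ is non-contextual and there is a minion homomorphism $\Pol(\A)\to\Proj$, then $\qCSP(\A)$ is undecidable.
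\end{enumerate}
\end{theorem}
\end{shaded}

Non-emptiness in (a) is implicit in~\cite{CJM}, where the sizes of the relations of $\B$ serve as arities. By the algebraic dichotomy theorem~\cite{Bul,Zhu}, the minion homomorphism in (b) exists whenever $\CSP(\A)\notin\mathsf P$. This gives the formulation in~\cite[Theorem~7]{CJM}, which we shall not need.

Both proofs use one operation: applying a function to the outcome of a measurement. A quantum assignment satisfies a constraint exactly when its measurements arise in this way from one measurement whose outcomes are the allowed tuples. This viewpoint is present in the quantum monad of~\cite{ABSZ} and the quantum minion of~\cite{Cia}. With it, the classical proofs of the Galois connection~\cite{Gei,BKKR} and of the Long Code reduction~\cite{BBKO} carry over almost unchanged.

\subsection{Odd cycles and the Siggers digraph}

Let $\rel C_m$ be the undirected cycle of length $m$. The \emph{Siggers digraph} $\rel S$ has vertices $0,1,2$ and arcs $0\to1$, $1\to2$, $2\to0$, and $0\to2$.

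\begin{shaded}
\begin{theorem}[{\cite[Theorems~9 and~10, Sections~8 and~9]{CJM}}]\label{thm:main}
Let $\A$ be $\rel S$, or $\rel C_m$ with $m\geq3$ odd. Then every quantum polymorphism of $\A$ is non-contextual, $\A$ has a commutativity gadget, and $\qCSP(\A)$ is undecidable.
\end{theorem}
\end{shaded}

In $\rel S$, an arc leaves $2$ exactly when it enters $0$. This reduces a quantum polymorphism to a projector-valued set function, and the absence of a loop at $1$ makes that function additive. Additive set functions are used in~\cite[Section~11.1]{CJM} for Boolean languages; the new observation is that they also govern $\rel S$.

For $\rel C_m$, draw the cycle as a star polygon on the unit circle, with adjacent vertices almost antipodal. Each measurement of a quantum polymorphism then becomes a unitary $U_x$. The function $x\mapsto U_x$ attains the least eigenvalue of $\rel C_m^n$, so it has at most $2n$ non-zero Fourier coefficients. Commutation along edges forces these coefficients to commute.

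The use of the least eigenspace of a graph power goes back at least to~\cite{ADFS}, and optimal vector colourings of products are studied in~\cite{GRRSV}. The plan of deriving a sum of one-variable terms from a tight spectral bound, and then spreading commutation from edges to all pairs, appears in~\cite{CHJKM}. That paper applies a bound on independent sets to projectors, and the bound is not tight for odd cycles of length at least five. We apply the vector colouring bound to unitaries, and this bound is tight for every odd cycle.

\subsection{Outlook}

Our two non-contextuality arguments use neither traces nor bases, so they hold on Hilbert spaces of any dimension. It would be interesting to know which other graphs can be treated through their vector colourings. We do not revisit the results of~\cite{CJM} on q-constructions, larger cliques, Boolean languages, or non-oracular problems.

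\paragraph{\textit{Structure of the paper}}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:algebraic} and~\ref{sec:relational} prove Theorems~\ref{thm:reduction} and~\ref{thm:gadget}, respectively. The computations behind Theorem~\ref{thm:main} are in Sections~\ref{sec:siggers} and~\ref{sec:cycles}. They require only the definition of a quantum homomorphism and can be read first.

\section{Preliminaries}\label{sec:prelim}

\subsection{Relational structures and quantum CSPs}

A \emph{structure} $\A$ consists of a finite non-empty set $A$ and finitely many relations $R^\A$ on it. We write $(A;R)$ for the structure with the single relation $R$, and $\pr_k$ for the $k$-th coordinate map on a set of tuples. For a finite non-empty set $I$, the \emph{power} $\A^I$ has as elements the maps $I\to A$. Its relation $R^{\A^I}$, of arity $r$, consists of the tuples $(\pr_1\circ z,\dots,\pr_r\circ z)$ with $z\colon I\to R^\A$. We write $\A^n$ when $I=[n]=\{1,\dots,n\}$.

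Let $H$ be a non-zero finite-dimensional complex Hilbert space. A \emph{projective measurement (PVM)} on $H$ with outcomes in $A$ is a family $(P_a)_{a\in A}$ of orthogonal projectors with sum $\id$. It follows that $P_aP_b=0$ for $a\neq b$. Two PVMs \emph{commute} if each projector of one commutes with each projector of the other.

Let $\X$ and $\A$ have the same signature. A \emph{quantum homomorphism} $Q\colon\X\qto\A$ is a family of PVMs $Q_x=(Q_{x,a})_{a\in A}$, for $x\in X$, on a common space $H$, such that for each \emph{constraint} $(x_1,\dots,x_r)\in R^\X$:
\begin{itemize}
\item[(QH1)] $Q_{x_1,a_1}\cdots Q_{x_r,a_r}=0$ whenever $(a_1,\dots,a_r)\notin R^\A$;
\item[(QH2)] the PVMs $Q_{x_1},\dots,Q_{x_r}$ commute pairwise.
\end{itemize}
When $\dim H=1$, this is a classical homomorphism. We call $Q$ \emph{non-contextual} if all its PVMs commute pairwise. The problem $\qCSP(\A)$ asks whether a given $\X$ has a quantum homomorphism to $\A$.

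A \emph{quantum polymorphism} of arity $I$ is a quantum homomorphism $\A^I\qto\A$. The quantum polymorphisms form $\qPol(\A)$, and the classical ones form $\Pol(\A)$.

\subsection{Operations on measurements}

Given a PVM $P$ with outcomes in $I$ and a map $f\colon I\to I'$, define the PVM $f_*P$ by
\[
(f_*P)_j=\sum_{i\,:\,f(i)=j}P_i\qquad(j\in I').
\]
Clearly $(g\circ f)_*P=g_*f_*P$.

\begin{lemma}\label{lem:joint}
PVMs $P^1,\dots,P^r$ on $H$ with outcomes in $A$ commute pairwise if, and only if, there is a PVM $J$ with outcomes in $A^r$ such that $(\pr_k)_*J=P^k$ for all $k$. This \emph{joint PVM} is unique, and $J_{(a_1,\dots,a_r)}=P^1_{a_1}\cdots P^r_{a_r}$.
\end{lemma}
\begin{proof}
If the $P^k$ commute, these products form a PVM with the required marginals. Conversely, sums of projectors of $J$ commute, and multiplying out $\prod_k((\pr_k)_*J)_{a_k}$ leaves only $J_{(a_1,\dots,a_r)}$.
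\end{proof}

Say that $(P^1,\dots,P^r)$ \emph{satisfies} $R\subseteq A^r$ if it has a joint PVM that vanishes outside $R$. We regard the latter as a PVM with outcomes in $R$. By Lemma~\ref{lem:joint}, conditions (QH1) and (QH2) together say that $(Q_{x_1},\dots,Q_{x_r})$ satisfies $R^\A$.

\begin{lemma}\label{lem:dictator}
Let $P$ be a PVM with outcomes in $I$. For every structure $\A$, the \emph{quantum dictator} $\widehat P$, defined by $\widehat P_x=x_*P$ for $x\in A^I$, is a quantum polymorphism of $\A$.
\end{lemma}
\begin{proof}
On the constraint given by $z\colon I\to R^\A$, the joint PVM is $z_*P$.
\end{proof}

\section{Quantum algebraic reductions}\label{sec:algebraic}

A \emph{minion} has a set of elements of arity $I$ for each finite non-empty set $I$. For each $\pi\colon I\to I'$ it has a \emph{minor} operation $M\mapsto M_{/\pi}$ from arity $I$ to arity $I'$, and these operations respect identities and composition. A \emph{minion homomorphism} is a map that preserves arities and commutes with minors.

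In $\qPol(\A)$ and $\Pol(\A)$, minors are given by $(Q_{/\pi})_y=Q_{y\circ\pi}$ for $y\in A^{I'}$. In $\Proj$, the elements of arity $I$ are the members of $I$, and $i_{/\pi}=\pi(i)$. Since $(y\circ\pi)_*P=y_*\pi_*P$, quantum dictators obey
\begin{equation}\label{eq:minor}
\widehat P_{/\pi}=\widehat{\pi_*P}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}(a)]
Let $\xi\colon\qPol(\A)\to\qPol(\B)$ be a minion homomorphism, and let $\X$ be an instance of $\qCSP(\B)$. Take a copy of $\A^B$ for each variable $x$, and a copy of $\A^{R^\B}$ for each constraint $c$, say $(x_1,\dots,x_r)\in R^\X$. For all such $c$, all $k\in[r]$, and all $y\in A^B$, identify $y$ in the copy for $x_k$ with $y\circ\pr_k$ in the copy for $c$. The resulting structure $\Y$ is computable in logspace, because undirected connectivity is~\cite{Rei}.

By construction, a quantum homomorphism $\Y\qto\A$ amounts to quantum polymorphisms $W^x$ and $W^c$ of $\A$, on a common space, with
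\begin{equation}\label{eq:glue}
W^{x_k}=W^c_{/\pr_k}\qquad\text{for all $c$ and $k$.}
\end{equation}

(\emph{Completeness.}) Given $Q\colon\X\qto\B$, with joint PVM $J^c$ on each constraint $c$, take $W^x=\widehat{Q_x}$ and $W^c=\widehat{J^c}$. Then~\eqref{eq:glue} follows from~\eqref{eq:minor}.

(\emph{Soundness.}) Given a solution of~\eqref{eq:glue}, let $Q_x$ be the PVM that $\xi(W^x)$ assigns to the identity map $B\to B$. Since $\xi$ commutes with minors, $Q_{x_k}=\xi(W^c)_{\pr_k}$. The tuple $(\pr_1,\dots,\pr_r)$ lies in the relation $R$ of $\B^{R^\B}$, so $(Q_{x_1},\dots,Q_{x_r})$ satisfies $R^\B$. In particular, the PVMs in one connected component of $\X$ act on one space. Tensoring with identities puts all components on a common space and gives $\X\qto\B$.
\end{proof}

For part (b) we use Slofstra's undecidability theorem for linear system games. We state it through the description of perfect strategies in~\cite{CM14}.

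\begin{theorem}[\cite{Slo}]\label{thm:slofstra}
Given a finite system of linear equations over $\Z_2$, it is undecidable whether the variables can be assigned PVMs with outcomes in $\Z_2$, on a common non-zero finite-dimensional space, so that the PVMs of each equation satisfy its solution set.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}(b)]
Let $d\colon\Pol(\A)\to\Proj$ be a minion homomorphism, and let $Q\in\qPol(\A)$ have arity $I$. All PVMs of $Q$ commute, so they have a joint PVM $J^Q$ whose outcomes are the maps $f\colon A^I\to A$. By (QH1), $J^Q_f=\prod_xQ_{x,f(x)}$ vanishes unless $f\in\Pol(\A)$. By uniqueness in Lemma~\ref{lem:joint}, the joint PVM of $Q_{/\pi}$ is $(f\mapsto f_{/\pi})_*J^Q$. Hence $d_*J^{Q_{/\pi}}=\pi_*d_*J^Q$, and~\eqref{eq:minor} shows that
\[
Q\longmapsto\widehat{d_*J^Q}
\]
is a minion homomorphism $\qPol(\A)\to\qPol(\B)$ for \emph{every} structure $\B$.

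Now take a linear system over $\Z_2$. We may assume that each equation contains a variable. The system is then an instance $\X$ of $\qCSP(\B)$, where $\B$ has domain $\Z_2$ and one non-empty relation for each equation. The structure $\Y$ of part (a) is computable from the pair $(\X,\B)$. Thus an algorithm for $\qCSP(\A)$ would contradict Theorem~\ref{thm:slofstra}.
\end{proof}

\section{Quantum definitions and commutativity gadgets}\label{sec:relational}

Through Lemma~\ref{lem:joint}, the definitions of~\cite{CJM} take the following form.

\begin{definition}
A \emph{q-definition} of $R\subseteq A^r$ over $\A$ is a structure $\GG$ with distinguished elements $g_1,\dots,g_r$ such that:
\begin{itemize}
\item[(q1)] every tuple of PVMs satisfying $R$ equals $(Q_{g_1},\dots,Q_{g_r})$ for some $Q\colon\GG\qto\A$;
\item[(q2)] for every $Q\colon\GG\qto\A$, the tuple $(Q_{g_1},\dots,Q_{g_r})$ satisfies $R$.
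\end{itemize}
A \emph{commutativity gadget} for $\A$ is a q-definition of $A^2$ over $\A$.
\end{definition}

\begin{proposition}[{cf.~\cite[Theorem~5]{CJM}}]\label{prop:galois}
For a structure $\A$ and a non-empty $R\subseteq A^r$, the following are equivalent:
\begin{enumerate}
\item $R$ has a q-definition over $\A$.
\item For every $n\geq|R|$, the power $\A^n$ with suitable distinguished elements is a q-definition of $R$.
\item $\qPol(\A)\subseteq\qPol(A;R)$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1\Rightarrow3)$ Let $\GG$ be a q-definition, let $Q\colon\A^I\qto\A$, and let $z\colon I\to R$. For each $i\in I$, condition (q1) in dimension one gives a classical homomorphism $h_i\colon\GG\to\A$ sending $(g_1,\dots,g_r)$ to $z(i)$. Together these form a homomorphism $h\colon\GG\to\A^I$ with $h(g_k)=\pr_k\circ z$. By (q2), applied to $g\mapsto Q_{h(g)}$, the tuple $(Q_{\pr_k\circ z})_{k\in[r]}$ satisfies $R$.

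$(3\Rightarrow2)$ Choose a surjection $z\colon[n]\to R$ with a right inverse $s$, and put $g_k=\pr_k\circ z$. Then $(g_1,\dots,g_r)$ is a constraint of $(A;R)^n$, so the assumption gives (q2). For (q1), let $J$ be the joint PVM of a tuple satisfying $R$. The quantum dictator $\widehat{s_*J}$ assigns to $g_k$ the PVM $(\pr_k\circ z\circ s)_*J=(\pr_k)_*J$, as required.

$(2\Rightarrow1)$ is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
Take $R=A^2$ in Proposition~\ref{prop:galois}. In a power of $(A;A^2)$ every pair of elements is a constraint. Hence a quantum polymorphism of $\A$ belongs to $\qPol(A;A^2)$ exactly when it is non-contextual.
\end{proof}

\begin{remark}
The extended form of Theorem~\ref{thm:gadget} in~\cite{CJM} also allows the \emph{algebraic} commutativity gadgets of~\cite{CDVZ}. For these, (q1) is weakened: for all $a,b\in A$, some $W\colon\GG\qto\A$, of any dimension, has $W_{g_1,a}=W_{g_2,b}=\id$. For completeness, we recall why such a gadget still forces non-contextuality.

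Let $Q\colon\A^I\qto\A$ and $x,y\in A^I$. Choose such a $W^i$ for each pair $(x_i,y_i)$, and define PVMs
\[
T_{g,a}=\sum_{w\in A^I}\Big(\bigotimes_{i\in I}W^i_{g,w_i}\Big)\otimes Q_{w,a}.
\]
Fix a constraint of $\GG$ with symbol $S$. The tensor product of its joint PVMs under the $W^i$ is a PVM $K$ whose outcomes are the maps $z\colon I\to S^\A$. Each $z$ gives a constraint of $\A^I$, on which $Q$ has a joint PVM $J^z$. Then $\sum_zK_z\otimes J^z$ has outcomes in $S^\A$ and is a joint PVM for $T$ on the fixed constraint. So $T\colon\GG\qto\A$. By (q2), $T_{g_1}=\id\otimes Q_x$ commutes with $T_{g_2}=\id\otimes Q_y$, and thus $Q_x$ commutes with $Q_y$.
\end{remark}

\section{Quantum polymorphisms of the Siggers digraph}\label{sec:siggers}

\begin{proposition}\label{prop:siggers}
Every quantum polymorphism $Q\colon\rel S^n\qto\rel S$ is a quantum dictator.
\end{proposition}
\begin{proof}
An arc of $\rel S$ leaves $2$ if, and only if, it enters $0$. So (QH1) gives
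\begin{equation}\label{eq:arc}
Q_{x,2}=Q_{x,2}Q_{y,0}=Q_{y,0}\qquad\text{for every arc $x\to y$ of $\rel S^n$.}
\end{equation}
For $T\subseteq[n]$, let $P(T)=Q_{w,2}$, where $w$ equals $2$ on $T$ and $0$ elsewhere. This $w$ has an arc to every $x$ with $x^{-1}(0)=T$. Also, every $x$ has an arc to $x+1$, where $1$ is added to each coordinate modulo $3$. Applying~\eqref{eq:arc} to these two kinds of arcs gives, for all $x$,
\[
Q_{x,0}=P(x^{-1}(0)),\qquad Q_{x,2}=Q_{x+1,0}=P(x^{-1}(2)).
\]
Any two disjoint sets $S,T$ occur as $x^{-1}(0),x^{-1}(2)$ for some $x$, so $P(S)P(T)=0$. In particular, $P(\emptyset)=0$.

Fix $x$, and write $P_a=P(x^{-1}(a))$. These three projectors are pairwise orthogonal. Since $\rel S$ has no loop at $1$,
\[
0=Q_{x,1}Q_{x+1,1}=(\id-P_0-P_2)(\id-P_2-P_1)=\id-P_0-P_1-P_2.
\]
Thus $Q_{x,1}=P_1$ as well, and the values of $P$ sum to $\id$ on every partition of $[n]$ into three possibly empty parts. Comparing the partitions $(S,T,L)$ and $(S\cup T,\emptyset,L)$ gives $P(S\cup T)=P(S)+P(T)$ for disjoint $S,T$. Hence $(P(\{i\}))_{i\in[n]}$ is a PVM, and $Q_{x,a}=\sum_{i\,:\,x_i=a}P(\{i\})$.
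\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\rel S$]
Quantum dictators are non-contextual, since all their projectors are sums of projectors from one PVM. In dimension one, Proposition~\ref{prop:siggers} says that every classical polymorphism is a projection. Sending it to its coordinate gives $\Pol(\rel S)\to\Proj$. Now apply Theorems~\ref{thm:gadget} and~\ref{thm:reduction}(b).
\end{proof}

\section{Quantum polymorphisms of odd cycles}\label{sec:cycles}

Fix an odd $m\geq3$ and identify the vertices of $\rel C_m$ with $\Z_m$. The neighbours of $x$ in $\rel C_m^n$ are the vertices $x+s$ with $s\in\{\pm1\}^n$. Put
\[
\omega=-e^{\pi\mathrm i/m},\qquad c=\cos(\pi/m)\in(0,1).
\]
Then $\omega$ is a primitive $m$-th root of unity, because $(m+1)/2$ is coprime to $m$. For integers $t$ with $0<|t|<m/2$, the identity $\real\omega^t=(-1)^t\cos(\pi t/m)$ gives
\begin{equation}\label{eq:cos}
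\real\omega^t=-c\quad\text{if }t=\pm1,\qquad|\real\omega^t|<c\quad\text{otherwise.}
\end{equation}
Let $Q\colon\rel C_m^n\qto\rel C_m$ be a quantum polymorphism, and define the unitaries
\[
U_x=\sum_{a\in\Z_m}\omega^aQ_{x,a}.
\]

\begin{lemma}\label{lem:linear}
There are operators $V_i^+$ and $V_i^-$, for $i\in[n]$, such that for all $x\in\Z_m^n$,
\[
U_x=\sum_{i=1}^n\big(\omega^{x_i}V_i^++\omega^{-x_i}V_i^-\big).
\]
\end{lemma}
\begin{proof}
If $x$ and $y$ are adjacent, their PVMs commute, and $Q_{x,a}Q_{y,b}=0$ unless $b-a=\pm1$. Therefore
\[
U_x^*U_y+U_y^*U_x=\sum_{a,b}(\omega^{b-a}+\omega^{a-b})\,Q_{x,a}Q_{y,b}=-2c\id.
\]
Let $x\in\Z_m^n$ and $s\in\{\pm1\}^n$ be uniform and independent. The pairs $(x,x+s)$ and $(x+s,x)$ have the same distribution, so $\mathbf E\,U_x^*U_{x+s}=-c\id$. Substituting the Fourier expansion $U_x=\sum_{t\in\Z_m^n}\omega^{t\cdot x}V_t$ and using orthogonality of characters, we get
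\begin{equation}\label{eq:parseval}
0=\mathbf E\,U_x^*(U_{x+s}+cU_x)=\sum_t(\lambda_t+c)\,V_t^*V_t,
\qquad\text{where }\lambda_t=\mathbf E\,\omega^{t\cdot s}=\prod_{i=1}^n\real\omega^{t_i}.
\end{equation}
Write $e_1,\dots,e_n$ for the unit vectors of $\Z_m^n$. We have $\lambda_0=1$. By~\eqref{eq:cos}, $\lambda_{\pm e_i}=-c$, and $|\lambda_t|<c$ for every other non-zero $t$. So each summand in~\eqref{eq:parseval} is positive semidefinite and must vanish. Hence $V_t=0$ unless $t=\pm e_i$ for some $i$. Set $V_i^\pm=V_{\pm e_i}$.
\end{proof}

\begin{proposition}\label{prop:cycles}
$Q$ is non-contextual.
\end{proposition}
\begin{proof}
Fix $j\in[n]$. Each $x$ has two neighbours $y,y'$ that differ only in coordinate $j$, with $y_j=x_j+1$ and $y'_j=x_j-1$. By (QH2) and Lemma~\ref{lem:linear}, $U_x$ commutes with
\[
\frac{U_y-U_{y'}}{\omega-\omega^{-1}}=\omega^{x_j}V_j^+-\omega^{-x_j}V_j^-.
\]
Expanding this commutator gives, for all $x$,
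\[
0=-2\,[V_j^+,V_j^-]+\sum_{i\neq j}\ \sum_{\delta,\varepsilon\in\{\pm\}}\varepsilon\,\omega^{\delta x_i+\varepsilon x_j}\,[V_i^\delta,V_j^\varepsilon].
\]
The frequencies $0$ and $\delta e_i+\varepsilon e_j$ in this expression are pairwise distinct, since $m\geq3$. So every commutator in it is zero. As $j$ was arbitrary, all the $V_i^\pm$ commute, and hence so do all the $U_x$. Finally, $Q_{x,a}=\frac1m\sum_{k=0}^{m-1}\omega^{-ak}U_x^k$ is a polynomial in $U_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\rel C_m$]
By Proposition~\ref{prop:cycles} and Theorems~\ref{thm:gadget} and~\ref{thm:reduction}(b), it remains to find a minion homomorphism $\Pol(\rel C_m)\to\Proj$. Its existence is classical, and it also follows from Lemma~\ref{lem:linear}.

In dimension one, the lemma shows that each $f\colon\rel C_m^n\to\rel C_m$ satisfies $\omega^{f(x)}=\sum_iu_i(x_i)$ for some complex-valued functions $u_i$. Suppose that $u_i$ and $u_j$ are both non-constant, with $i\neq j$. Since $2$ generates $\Z_m$, we can choose $x$ so that
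\[
\alpha=u_i(x_i+1)-u_i(x_i-1)\neq0,\qquad\beta=u_j(x_j+1)-u_j(x_j-1)\neq0.
\]
On the neighbours of $x$, the function $\omega^f$ then takes values $\gamma$, $\gamma+\alpha$, $\gamma+\beta$, and $\gamma+\alpha+\beta$ for some $\gamma$. At least three of these are distinct, whereas $f(x)$ has only two neighbours. So $f$ depends on at most one coordinate. It is not constant, as $\rel C_m$ has no loops.

Thus $f$ depends on exactly one coordinate $d(f)$. The minor $f_{/\pi}$ depends on the coordinate $\pi(d(f))$, so $d$ is the required minion homomorphism.
\end{proof}

\end{document}
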